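# Depth-based Benders cuts for European day-ahead electricity markets with non-unique prices and network constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Benders cuts for clearing European day-ahead electricity markets with hourly and block bids. The price-based cuts of Ceyhan, Köksalan and Lokman (2022) are proved for one bidding zone with unique prices. We develop *depth-based* cuts, which are globally valid and separate every selection of block bids that fails the pricing constraints. They allow non-unique prices, any limits on total uplift payments, and any linear network model that does not link periods. In one zone and on available-transmission-capacity networks, they dominate the price-based cuts coefficient by coefficient. On flow-based networks, the price-based cuts can remove the optimal solution even under unique prices, and we determine the smallest cut of that type that is valid for all bids and capacities. The new coefficients have a closed form in one zone. They are NP-hard to compute in general, but for step bids we obtain valid upper bounds on them in polynomial time. On a family of instances, one new cut replaces exponentially many of the existing cuts. An unweighted version covers minimum profit bids without load gradients.

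*Keywords:* OR in energy, Day-ahead electricity market clearing, Benders decomposition, Valid inequalities

## 1. Introduction

In this study, we strengthen and generalize the cuts used by Benders decomposition (BD) algorithms for European day-ahead electricity markets. The operator of such a market selects indivisible block bids so as to maximize surplus. The selection must admit market clearing prices (MCPs) that satisfy pricing constraints, typically that no accepted bid makes a loss. BD drops these constraints and restores them through cuts.

Martin et al. (2014) use no-good cuts, each of which removes one selection. Madani & Van Vyve (2015, 2018) derive classical Benders cuts and strengthened combinatorial cuts. The latter are valid in a sub-tree, or globally when generated at an optimum of the master problem. Wang et al. (2026) avoid loss-making bids by changing the pricing rule, which we keep fixed.

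The closest work is that of Ceyhan et al. (2022). Their price-based cut requires that a loss-making bid be rejected, or that some overlapping bid change status in the direction that moves prices in its favor. They prove validity for one zone with unique MCPs (their Propositions 2 and 3), and revert to no-good cuts when prices are not unique. They also state that the cuts carry over to networks and to linked bids, and leave Iberian complex bids for future research.

In this paper, we obtain the following results for linear networks that do not link periods.

1. Every selection that fails the pricing constraints is removed by a globally valid cut that weighs each bid against the depth of the market. No uniqueness is assumed. This is our main result (Propositions 1 and 2).
2. In one zone and on available transmission capacity (ATC) networks, this cut dominates the price-based cut (Corollary 2). For step bids, a valid version is computable in polynomial time on every network (Proposition 3).
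3. On flow-based networks, the price-based cut is not valid in general (Example 1). We identify exactly which bids a cut of that type must contain to be valid for all bids and capacities (Proposition 4), and show that finding them is NP-hard (Proposition 5).
4. On a family of single-zone instances, one new cut suffices, while exponentially many cuts are needed from all the above families together (Proposition 6).
5. An unweighted version holds for minimum profit bids without load gradients (Proposition 7).

Our tools are classical. Comparing optimal solutions through elementary vectors, and characterizing substitutes and complements by their signs, is due to Granot & Veinott (1985) and Gautier et al. (1998). Taking the largest coefficient over the terms of a disjunction is due to Balas (1979); Fischetti et al. (2017) use related cuts in bilevel programming. Selecting binary variables from an infeasible subsystem follows Codato & Fischetti (2006). Our contribution is the disjunction to which these tools apply and the analysis of the resulting cuts.

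Section 2 formulates the problem, and Section 3 discusses its decomposition. We develop the cuts in Section 4, assess their strength in Section 5, and treat further bid types in Section 6. Section 7 concludes.

## 2. Surplus maximization problem under pricing constraints

### 2.1. Problem formulation

Let $T,N,A,H,B$ be the sets of periods, zones, lines, hourly bids and block bids. Demand quantities are positive and supply quantities are negative.

- An hourly bid $h\in H_{n,t}$ offers quantity $q_h$ in zone $n$ and period $t$. Accepting a fraction $x_h$ has value $\nu_h(x_h)$. This function is linear for a step bid and concave quadratic for a piece-wise linear bid.
- A block bid $b$ is a supply or demand bid in zone $n_b$ over the periods $T_b$. Its quantity vector $q_{b,t}\in\mathbb R^N$ is nonzero only in coordinate $n_b$, and exactly for $t\in T_b$. Its value $\nu_b$ is its price times its total quantity.
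- The net exports $\delta_t$ and flows $f_t$ lie in a linear subspace $\mathcal N_t\subseteq\mathbb R^N\times\mathbb R^A$. The flows have finite bounds.

With $Q_t(y)=\sum_b q_{b,t}y_b$, the master problem is

$$
\begin{aligned}
\textbf{(MP)}:\quad \text{Max}\quad & W(x,y)=\sum_h\nu_h(x_h)+\sum_b\nu_by_b\\
\text{s.to.}\quad & \sum_{h\in H_{n,t}}q_hx_h+Q_{n,t}(y)+\delta_{n,t}=0 &&\forall n,t\\
&(\delta_t,f_t)\in\mathcal N_t,\quad \underline C_t\le f_t\le\overline C_t &&\forall t\\
&x\in[0,1]^H,\quad y\in\{0,1\}^B .
\end{aligned}
$$

A selection $y$ is *balanced* if it extends to a feasible solution of (MP).

### 2.2. Market clearing prices

Let $\mathcal L_t=\mathcal N_t^\perp$. We write its elements as $\xi=(\pi,\mu)$, with zonal prices $\pi$ and line prices $\mu$. For $\xi\in\mathcal L_t$ and $r\in\mathbb R^N$, the notation $\xi\cdot r$ means $\pi\cdot r$. The usual network models are as follows.

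- **ATC.** A line $a=(n,n')$ carries its flow from $n$ to $n'$, and $\mathcal L_t$ is given by $\mu_a=\pi_{n'}-\pi_n$. A single zone is an ATC network without lines.
- **Flow-based.** We have $\mathbf 1\cdot\delta_t=0$ and $f_t=\sigma_t\delta_t$ for a matrix $\sigma_t$ of distribution factors. Then $\mathcal L_t$ is given by $\pi=\pi^0\mathbf 1-\sigma_t^{\top}\mu$ with $\pi^0\in\mathbb R$.

For fixed $y$, (MP) splits by period. The Lagrangian dual of period $t$ minimizes over $\mathcal L_t$ the function

$$
G_t(\xi;y)=\sum_ng_{n,t}(\pi_n)+\sum_a\max\{\mu_a\underline C_{a,t},\mu_a\overline C_{a,t}\}-\pi\cdot Q_t(y), \tag{1}
$$

where $g_{n,t}(p)=\sum_{h\in H_{n,t}}\max_{0\le x\le1}\{\nu_h(x)-pq_hx\}$. Thus $G_t$ is a sum of finite convex functions of one coordinate each.

Let $P_t(y)$ be the set of minimizers and let $P(y)=\prod_tP_t(y)$. The MCP vectors of $y$ are the zonal parts of the points of $P(y)$. For balanced $y$, strong duality shows that $P_t(y)$ is nonempty. It consists of those $\xi\in\mathcal L_t$ at which a fixed optimal $(x,f)$ attains all the maxima in (1). Hence it is a polyhedron, namely the intersection of $\mathcal L_t$ with a product of closed intervals.

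### 2.3. Pricing constraints

The surplus of bid $b$ is $s_b(\pi)=\nu_b-\sum_t\pi_t\cdot q_{b,t}$. An accepted bid with $s_b<0$ is *paradoxically accepted* (a PAB). A rejected bid with $s_b>0$ is *paradoxically rejected* (a PRB). As in Ceyhan et al. (2022), we bound the two total uplifts:

$$
\sum_by_b\,(-s_b(\pi))^+\le\overline{TU}_{pab},\qquad \sum_b(1-y_b)\,s_b(\pi)^+\le\overline{TU}_{prb}. \tag{2}
$$

The bounds lie in $[0,\infty]$. The European **NoPAB** rule has bounds $(0,\infty)$, and the Turkish **NoPRB** rule has bounds $(\infty,0)$. A balanced selection is *feasible* if one of its MCP vectors satisfies (2). An inequality in $y$ is *valid* if every feasible selection satisfies it.

## 3. Benders decomposition

### 3.1. Existing cuts

Let $\bar y$ be balanced and infeasible, with accepted bids $B_1$ and rejected bids $B_0$. Put

$$
\epsilon_b=2\bar y_b-1,\qquad z_b=\epsilon_b(\bar y_b-y_b),\qquad r_{b,t}=-\epsilon_bq_{b,t}.
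$$

Then $z_b=1$ exactly when $y$ *flips* the status of $b$, and

$$
Q_t(y)-Q_t(\bar y)=\sum_br_{b,t}z_b. \tag{3}
$$

The no-good cut is $\sum_{b\in B}z_b\ge1$. Under NoPAB, the strengthened cut is $\sum_{b\in B_1}z_b\ge1$, and the classical cuts are

$$
W(x,y)\ge W(x^d,y^d)-\sum_bM_by^d_b(1-y_b). \tag{4}
$$

Here $(x^d,y^d)$ is feasible for the continuous relaxation of (MP), and $M_b$ is at least the volume of $b$ times the width of the price range.

The price-based cut for a paradoxical bid $\hat b$ is

$$
\sum_{b\in J(\hat b)}z_b\ge1. \tag{5}
$$

The set $J(\hat b)$ consists of the bids $b$ that share a period with $\hat b$ and for which $r_b$ and $r_{\hat b}$ have the same sign. On binary points, (5) is equivalent to inequalities (9)–(12) of Ceyhan et al. (2022).

### 3.2. Flow-based markets

Prices in meshed networks are known to move in counterintuitive ways (Wu et al., 1996). This can invalidate (5), contrary to a statement in Section 5.2 of Ceyhan et al. (2022).

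**Example 1.** Take NoPAB, one period, three zones, and one line with flow $(\delta_1-\delta_3)/3\in[-3,3]$.

- Zone 1 has block bid 1, selling 8 units at price 30, and an hourly demand of 10 units at price 20.
- Zone 2 has an hourly supply of 20 units at price 50 and an hourly demand of 10 units at price 100.
- Zone 3 has block bid 2, buying 2 units at price 90.

| $y$ | Surplus | Unique MCPs | Feasible |
|---|---|---|---|
| $(1,1)$ | 710 | $(20,50,80)$ | no |
| $(1,0)$ | 660 | $(50,50,50)$ | yes |
| $(0,1)$ | 580 | $(50,50,50)$ | yes |
| $(0,0)$ | 500 | $(50,50,50)$ | yes |

At the master optimum $(1,1)$, the net exports $(7,-5,-2)$ are also unique, and bid 1 is a PAB. Cut (5) forces $y_1=0$, so BD returns 580 instead of 660. The cut misses that rejecting demand in zone 3 relieves the line and raises the price in zone 1.

### 3.3. Certificates of infeasibility

With alternative MCPs, no single bid need be responsible for infeasibility. For instance, a supply bid priced at 6 and a demand bid priced at 4 may both be accepted while the MCP ranges over $[0,10]$. We therefore combine bids.

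**Definition 1.** *A certificate for $\bar y$ is a triple $(S,w,c)$, with $S\subseteq B$, $w=(w_t)\in\mathbb R^{N\times T}$ and $c\in\mathbb R$, such that:*

- *(C1) $w\cdot\pi\ge c$ whenever $y$ agrees with $\bar y$ on $S$ and $(y,\pi)$ satisfies the pricing constraints;*
- *(C2) $\max\{w\cdot\pi:\xi\in P(\bar y)\}<c$.*

Call $\hat b$ *always paradoxical* if it is a PAB at every MCP vector of $\bar y$ under NoPAB, or a PRB at every such vector under NoPRB. This includes every paradoxical bid whose MCPs are unique. Since $\epsilon_bs_b(\pi)=\epsilon_b\nu_b+r_b\cdot\pi$, such a bid gives the certificate $(\{\hat b\},r_{\hat b},-\epsilon_{\hat b}\nu_{\hat b})$.

**Proposition 1.** *Every balanced infeasible $\bar y$ has a certificate with $w=\sum_{b\in S}\lambda_br_b$ and all $\lambda_b>0$. Under NoPAB, this certificate has $S\subseteq B_1$.*

*Proof.* Let

$$U=\Big\{m\in\mathbb R^B_{\ge0}:\sum_{B_1}m_b\le\overline{TU}_{pab},\ \sum_{B_0}m_b\le\overline{TU}_{prb}\Big\}.$$

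Infeasibility means that the inequalities $\epsilon_bs_b(\pi)+m_b\ge0$, $b\in B$, have no common solution in the nonempty polyhedron $P(\bar y)\times U$. By the Farkas lemma, there is $\lambda\ge0$ with

$$\max_{\xi\in P(\bar y)}\sum_b\lambda_b\epsilon_bs_b(\pi)+\kappa<0,\qquad\text{where }\kappa=\max_{m\in U}\lambda\cdot m<\infty .$$

Let $S$ be the support of $\lambda$, let $w=\sum_b\lambda_br_b$, and let $c=-\kappa-\sum_b\lambda_b\epsilon_b\nu_b$. The displayed inequality is (C2). Under NoPAB, finiteness of $\kappa$ forces $S\subseteq B_1$.

Suppose that $y$ agrees with $\bar y$ on $S$ and that $(y,\pi)$ satisfies (2). Put $m_b=(-\epsilon_bs_b(\pi))^+$ on $S$ and $m_b=0$ elsewhere. Then $m\in U$, so $\sum_b\lambda_b\epsilon_bs_b(\pi)\ge-\lambda\cdot m\ge-\kappa$. This is (C1). ■

## 4. New valid inequalities: depth-based cuts

### 4.1. The general case

A nonzero $u\in\mathcal L_t$ is *elementary* if its support is inclusion-minimal among the nonzero vectors of $\mathcal L_t$. Equivalently, every vector of $\mathcal L_t$ whose support lies in that of $u$ is a multiple of $u$. Write $v\sqsubseteq d$ if each $v_j$ lies between $0$ and $d_j$.

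We use the conformal decomposition theorem (Rockafellar, 1969): every nonzero $d\in\mathcal L_t$ is a finite sum of elementary vectors $u\sqsubseteq d$. These vectors agree in sign in each coordinate, so every partial sum $v$ also satisfies $v\sqsubseteq d$.

Fix a certificate and a maximizer $\bar\xi$ in (C2). Let $\ell=c-w\cdot\bar\pi>0$ and $T_w=\{t:w_t\ne0\}$. If $T_w\neq\emptyset$, choose any shares $\ell_t>0$, $t\in T_w$, that sum to $\ell$. For $t\in T_w$, define

$$
\mathcal K_t=\operatorname{cone}\{u\in\mathcal L_t\text{ elementary}:u\cdot w_t>0\},\qquad \mathcal V_t=\{v\in\mathcal K_t:v\cdot w_t=\ell_t\}.
$$

Let $R_t(v)$ be the left derivative of $\tau\mapsto G_t(\bar\xi_t+\tau v;\bar y)$ at $\tau=1$. The *depth-based cut* is

$$
\sum_{b\in S}z_b+\sum_{b\notin S}\alpha_bz_b\ge1,\qquad
\alpha_b=\min\Big\{1,\ \sup_{t\in T_w,\ v\in\mathcal V_t}\frac{(v\cdot r_{b,t})^+}{R_t(v)}\Big\}, \tag{6}
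$$

where an empty supremum is zero.

Unless a bid of $S$ is flipped, prices must recover the shortfall $\ell$, so some period must recover its share. The set $\mathcal V_t$ contains the price moves that do this. The quantity $R_t(v)$ is the depth of the market against the move $v$, and the flipped bids must overcome it.

The following is a standard exchange property of separable convex functions.

**Lemma 1.** *Let $\xi'\in P_t(y)$ and $\xi,v\in\mathcal L_t$ with $v\sqsubseteq\xi'-\xi$. Then $\tau\mapsto G_t(\xi+\tau v;y)$ is nonincreasing on $[0,1]$.*

*Proof.* Let $0\le\tau_1<\tau_2\le1$, $\zeta=\xi+\tau_1v$ and $d=(\tau_2-\tau_1)v$. Then $d\sqsubseteq\xi'-\zeta$. Hence $\zeta_j+d_j$ and $\xi'_j-d_j$ lie between $\zeta_j$ and $\xi'_j$ and have the same sum as these two numbers. Convexity in each coordinate gives

$$G_t(\zeta+d;y)+G_t(\xi'-d;y)\le G_t(\zeta;y)+G_t(\xi';y).$$

Since $\xi'-d\in\mathcal L_t$ and $\xi'$ is a minimizer, $G_t(\zeta+d;y)\le G_t(\zeta;y)$. ■

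**Proposition 2 (main result).** *Let $\bar y$ be any balanced infeasible selection in the market of Section 2. For every certificate and every choice of shares, inequality (6) is valid and is violated by $\bar y$. Moreover, a bid $b\notin S$ has $\alpha_b>0$ if and only if*

$$
u\cdot w_t>0\ \text{ and }\ u\cdot r_{b,t}>0\quad\text{for some }t\text{ and some elementary }u\in\mathcal L_t. \tag{7}
$$

*Proof. Part 1.* We first show that the denominators are positive. Let $v\in\mathcal L_t$ with $v\cdot w_t>0$. Since $P(\bar y)$ is a product, $\bar\xi_t$ maximizes $\xi\cdot w_t$ over $P_t(\bar y)$. Therefore $\bar\xi_t+v\notin P_t(\bar y)$. Together with convexity, this gives

$$
R_t(v)\ \ge\ D_t(v):=G_t(\bar\xi_t+v;\bar y)-G_t(\bar\xi_t;\bar y)\ >\ 0. \tag{8}
$$

*Part 2.* The selection $\bar y$ has $z=0$ and violates (6). Let $y$ be feasible, with $\xi'\in P(y)$ satisfying the pricing constraints.

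*Case 1.* If $z_b=1$ for some $b\in S$, then (6) holds because all its terms are nonnegative.

*Case 2.* Otherwise, (C1) gives $w\cdot(\pi'-\bar\pi)\ge\ell$. Hence some $t\in T_w$ has $(\xi'_t-\bar\xi_t)\cdot w_t\ge\ell_t$.

Decompose $\xi'_t-\bar\xi_t$ conformally, and let $v'$ be the sum of the terms $u$ with $u\cdot w_t>0$. Then $v'\in\mathcal K_t$ and $v'\cdot w_t\ge\ell_t$. Scaling $v'$ by a factor in $(0,1]$ gives $v\in\mathcal V_t$ with $v\sqsubseteq\xi'_t-\bar\xi_t$.

By (1) and (3),

$$G_t(\xi;y)=G_t(\xi;\bar y)-\sum_{b\notin S}(\xi\cdot r_{b,t})z_b .$$

By Lemma 1, the left derivative of $\tau\mapsto G_t(\bar\xi_t+\tau v;y)$ at $\tau=1$ is nonpositive. That is,

$$\sum_{b\notin S}(v\cdot r_{b,t})z_b\ge R_t(v).$$

Dividing by $R_t(v)>0$ and taking positive parts yields $\sum_{b\notin S}z_b(v\cdot r_{b,t})^+/R_t(v)\ge1$. If some flipped bid has $\alpha_b=1$, then (6) holds. Otherwise, each flipped bid has $\alpha_b\ge(v\cdot r_{b,t})^+/R_t(v)$, and (6) holds again.

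*Part 3.* If $u$ satisfies (7), then a positive multiple of $u$ lies in $\mathcal V_t$. Since $R_t$ is finite, $\alpha_b>0$. If (7) fails, then $v\cdot r_{b,t}\le0$ for all $t\in T_w$ and $v\in\mathcal K_t$, so $\alpha_b=0$. ■

Since all its coefficients are at most 1, (6) always dominates the no-good cut.

In Example 1, take the certificate of bid 1. Then $\ell=80$, and $v=(10,0,-10;-30)$ is an elementary vector in $\mathcal V_t$. It has $R_t(v)=10$ and $v\cdot r_2=20$. The cut is $z_1+z_2\ge1$, after which the master problem finds the true optimum.

### 4.2. Single-zone and ATC markets

In one zone, write $g_t$ for $g_{n,t}$. Its derivative is the net hourly supply curve.

**Corollary 1.** *In a single-zone market, let $\theta_t=\bar\pi_t+\ell_t/w_t$ for $t\in T_w$. Put $d_t=g_t'(\theta_t-)-Q_t(\bar y)$ if $w_t>0$, and $d_t=Q_t(\bar y)-g_t'(\theta_t+)$ if $w_t<0$. Then $d_t>0$ and*

$$
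\alpha_b=\min\Big\{1,\ \max_{t\in T_w}\frac{(\operatorname{sgn}(w_t)\,r_{b,t})^+}{d_t}\Big\}. \tag{9}
$$

*Proof.* The set $\mathcal V_t$ consists of the single number $v=\ell_t/w_t$, and $R_t(v)=|v|d_t$. Positivity follows from (8). ■

For step bids and $w_t>0$, the depth $d_t$ is the volume of rejected hourly supply and accepted hourly demand priced below $\theta_t$. A bid whose volume is below $d_t$ in every relevant period has a coefficient strictly less than 1.

**Corollary 2.** *Consider an ATC network, possibly a single zone.*

*(a) If $\hat b$ is always paradoxical, the cut (6) from its certificate has $\alpha_b=0$ outside $J(\hat b)$. Hence it dominates (5), and (5) is valid without unique MCPs.*

*(b) Under NoPAB with only supply block bids, the cut (6) from Proposition 1 dominates $\sum_{b\in B_1}z_b\ge1$. Hence the strengthened cut is globally valid at every balanced infeasible $\bar y$.*

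*Proof.* Let $u$ be elementary. Its zonal part is nonzero, and after a change of sign its largest zonal price is positive. Let $Z$ be the set of zones attaining this price. The vector of $\mathcal L_t$ with zonal part $\mathbf 1_Z$ has its support within that of $u$, so it is a multiple of $u$. Thus the zonal prices of an elementary vector all have one weak sign.

It follows that if $w_t\ge0$, every vector of $\mathcal K_t$ has nonnegative zonal prices, and symmetrically if $w_t\le0$. In (a), $w=r_{\hat b}$. A bid outside $J(\hat b)$ either has no period in $T_w$ or has $r_b$ of the opposite sign, so $\alpha_b=0$. In (b), $S\subseteq B_1$ and $w\ge0$, while $r_b\le0$ for $b\in B_0$. ■

### 4.3. Computing the cuts on general networks

We obtain tractable coefficients by enlarging the cone. On an ATC network with $w_t\ge0$ or $w_t\le0$, let $\hat{\mathcal K}_t$ consist of the vectors of $\mathcal L_t$ whose zonal prices all have that weak sign. In every other case, let $\hat{\mathcal K}_t=\mathcal L_t$. Define $\hat\alpha_b$ as in (6), with $\hat{\mathcal K}_t$ in place of $\mathcal K_t$ and $D_t$ in place of $R_t$.

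**Proposition 3.** *Inequality (6) remains valid with the coefficients $\hat\alpha_b$, and Corollary 2 holds for it. For step bids and rational data, a certificate and all $\hat\alpha_b$, with equal shares, can be computed in polynomial time.*

*Proof.* We have $\mathcal K_t\subseteq\hat{\mathcal K}_t$. By (8), $\hat\alpha_b\ge\alpha_b$, which gives validity. The proof of Corollary 2 uses only the sign property that defines $\hat{\mathcal K}_t$.

For step bids, the description of $P(\bar y)$, the multipliers $\lambda$ and the point $\bar\xi$ are found by linear programming. The function $D_t$ is a sum of univariate convex piece-wise linear functions. Hence

$$\{(v,d):v\in\hat{\mathcal K}_t,\ v\cdot w_t=\ell_t,\ d\ge D_t(v)\}$$

is the projection of a polyhedron of polynomial size, and $d>0$ on it by (8). If it is empty, period $t$ contributes nothing. Otherwise, the supremum for $b$ and $t$ is the positive part of the supremum of $(v\cdot r_{b,t})/d$ over this set. The transformation of Charnes & Cooper (1962) turns this into one linear program. ■

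## 5. Strength of the cuts

### 5.1. The bids that a cut must contain

Cut (5) is written down without reference to hourly bids or capacities. We show that (7) gives the best cut with this property on every network.

**Proposition 4.** *Under NoPAB, fix the subspaces $\mathcal N_t$, the block quantities, a selection $\bar y$ and a bid $\hat b\in B_1$. Let $I$ be the set of bids $b\ne\hat b$ that satisfy (7) with $w=r_{\hat b}$. For $J\subseteq B\setminus\{\hat b\}$, the following are equivalent.*

*(a) $J\supseteq I$.*

*(b) The inequality $z_{\hat b}+\sum_{b\in J}z_b\ge1$ is valid for all hourly bids, block prices and capacities for which $\bar y$ is balanced and $\hat b$ is always paradoxical.*

*If (a) fails, then (b) fails already for step bids, positive capacities and unique MCPs.*

*Proof. Part 1.* Proposition 2 shows that (a) implies (b).

*Part 2.* Let $b\in I\setminus J$, with $t^*$ and $u$ as in (7). Let $y$ be $\bar y$ with only $b$ flipped. This selection violates the inequality, so it suffices to construct data for which it is feasible.

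Put $u^{t^*}=u$, and $u^t=0$ for $t\neq t^*$. Choose $\eta>0$ with $\eta\|u\|_1<u\cdot r_{b,t^*}$, and let $M$ be large. Give line $a$ the symmetric capacity $\eta$ if $u^t_a\ne0$, and $\eta+M$ otherwise. Choose step bids such that, up to a constant,

$$g_{n,t}(p)=p\,Q_{n,t}(\bar y)+\eta|p|+M\operatorname{dist}(p,[0,u^t_n]),$$

where $[0,\cdot\,]$ denotes the segment between its two ends. Such bids exist when $M>|Q_{n,t}(\bar y)|$. The right-hand side is then convex, piece-wise linear and has a minimum. Up to a constant, it is therefore a sum of supply terms $k(p-p_h)^+$ and demand terms $k(p_h-p)^+$ with $k>0$.

Up to constants, we now have

$$G_t(\xi;\bar y)=\eta\|\xi\|_1+M\psi_t(\xi),\qquad \psi_t(\xi)=\sum_n\operatorname{dist}(\pi_n,[0,u^t_n])+\sum_{a:\,u^t_a=0}|\mu_a| .$$

Hence $P(\bar y)=\{0\}$.

Since $u$ is elementary and has a nonzero zonal price, the zero set of $\psi_t$ in $\mathcal L_t$ is the segment $[0,u^t]$. By the error bound of Hoffman (1952), $\psi_t$ is at least a positive constant times the distance to this segment on $\mathcal L_t$. The remaining part of $G_t(\xi;y)$ is $\eta\|\xi\|_1-\xi\cdot r_{b,t}$, which is Lipschitz and independent of $M$. For large $M$, every point off the segment is therefore worse than its projection onto it.

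On the segment of period $t^*$, the function equals $\tau(\eta\|u\|_1-u\cdot r_{b,t^*})$ at $\tau u$, and so is strictly decreasing in $\tau$. Thus $P_t(y)=\{u^t\}$ for all $t$. Both selections are balanced, because their dual linear programs have optimal solutions.

Finally, price every block bid so that its surplus is zero at the MCPs of $y$. Then $y$ is feasible, while $s_{\hat b}(0)=-u\cdot w_{t^*}<0$. ■

The next result explains the relaxation in Section 4.3.

**Proposition 5.** *On flow-based networks with arbitrary rational distribution factors, deciding whether $\alpha_b>0$ is NP-hard, even with one period and two block bids.*

*Proof.* We reduce from Subset Sum, with positive integers $a_1,\dots,a_k$ and a positive integer target $\beta$. Take lines $1,\dots,k$ and zones $1,\dots,k,n,n'$. Choose distribution factors such that $\mathcal L_t$ is given by

$$\pi_i=\pi^0-\mu_i,\qquad \pi_n=\pi^0-\frac{a\cdot\mu}{\beta+1/2},\qquad \pi_{n'}=\pi^0-\frac{a\cdot\mu}{\beta-1/2}.$$

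Let $\hat b$ be a supply bid in zone $n$, and let $b$ be an accepted demand bid in zone $n'$. To make $\hat b$ always paradoxical, use the data in the proof of Proposition 4 with all $u^t=0$, and give $\hat b$ a positive price. By (7), $\alpha_b>0$ if and only if some elementary vector has $\pi_n\pi_{n'}<0$.

Such a vector has $\pi^0\ne0$, and we scale it to $\pi^0=1$. Then $|a\cdot\mu-\beta|<1/2$. Since $\dim\mathcal L_t=k+1$, an elementary vector has at least $k$ zero coordinates. Each pair $(\pi_i,\mu_i)$ sums to 1 and contains at most one zero, so each contains exactly one. Hence $\mu\in\{0,1\}^k$ and $a\cdot\mu=\beta$.

Conversely, any such $\mu$ with $\pi^0=1$ gives $\pi_n>0>\pi_{n'}$. The zero coordinates of this vector determine it up to scale, so it is elementary. ■

### 5.2. The number of cuts

We call an inequality $\sum_{b\in I}(1-y_b)+\sum_{b\in J}y_b\ge1$ a *clause*. No-good, strengthened and price-based cuts are all clauses.

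**Proposition 6.** *For every $k\ge2$, there is a NoPAB instance with one zone, one period and $2k+1$ block bids that has the following properties.*

*(a) If the master problem is solved to optimality, BD terminates after one depth-based cut.*

*(b) Any collection of valid clauses and classical cuts (4) that reduces the value of (MP) to the true optimum has at least $\binom{2k}{k+1}$ members.*

*Proof.* Block bid 0 sells $4k$ units at price 2. Small block bids $1,\dots,2k$ each sell one unit at price 0. Hourly demand is $5k$ units at price 3 and $2k$ units at price 1.

Let $j$ be the number of accepted small bids. If $y_0=1$ and $j>k$, the unique MCP is 1, so the selection is infeasible. Its surplus is $6k+j$. In every other case, 3 is an MCP and the selection is feasible. The optimum is $7k$, attained at $y_0=1$ and $j=k$. The strengthened cuts are globally valid here by Corollary 2(b).

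*Part 1.* The first master optimum accepts all block bids, and bid 0 is the only PAB. We have $\theta=2$ and $d=k$, so (9) gives

$$(1-y_0)+\frac1k\sum_{b\ge1}(1-y_b)\ge1 .$$

This removes all infeasible selections.

*Part 2.* Let $F$ be the set of the $\binom{2k}{k+1}$ selections with $y_0=1$ and $j=k+1$. Each has surplus $7k+1$ and must be removed. We show that one inequality removes at most one of them.

Suppose that $y\in F$ violates a valid clause. Then $y$ accepts all of $I$ and rejects all of $J$. If $I$ omitted an accepted small bid, rejecting that bid would give a feasible selection that violates the clause. Hence the small bids in $I$ are exactly those accepted by $y$, and this determines $y$.

Now suppose that $y\in F$, with its optimal $x$, violates (4). Evaluating each bid's surplus at price 2 gives $W(x^d,y^d)\le5k+2\sum_{b\ge1}y^d_b$. Also $M_b\ge3$ for the small bids. With sums taken over small bids, the violation implies

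$$2k+1<2\sum_{b:\,y_b=1}y^d_b-\sum_{b:\,y_b=0}y^d_b,\qquad\text{that is,}\qquad 2\sum_{b:\,y_b=1}(1-y^d_b)+\sum_{b:\,y_b=0}y^d_b<1 .$$

Thus $\sum_{b\ge1}|y_b-y_b^d|<1$. Distinct members of $F$ are at distance at least 2, so at most one of them satisfies this. ■

## 6. More general bid types

### 6.1. Linked, exclusive and flexible bids

Exclusive groups and flexible bids only restrict the set of selections, so (6) remains valid for them.

For linked bids under NoPAB, each accepted bid together with its accepted descendants must have nonnegative total surplus. We apply the Farkas lemma to these inequalities as in Proposition 1. We let $S$ contain every bid with a positive multiplier and *all* of its descendants. A selection that agrees with $\bar y$ on $S$ is then subject to the same aggregated inequality, so (C1) holds. Proposition 2 uses the pricing rule only through the certificate, and applies unchanged.

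Rejected descendants cannot be left out, so (5) is not valid for linked bids in general. Take an hourly demand of 10 units at price 2, a parent selling one unit at price 3, and a child selling one unit at price 0. If only the parent is accepted, it is a PAB and (5) forces its rejection. Yet accepting both bids is feasible and optimal.

### 6.2. Minimum profit bids

Madani & Van Vyve (2018) model Iberian-type orders as minimum profit bids. When accepted, such a bid $b$ incurs a fixed cost $F_b$. It also activates its own hourly bids $H_{b,t}$, $t\in T_b$, in zone $n_b$. These are all supply or all demand bids, and have minimum acceptance ratios $\underline x_h\in[0,1]$. We assume that there are no load gradients. Put

$$g_{b,t}(p)=\sum_{h\in H_{b,t}}\max_{\underline x_h\le x\le1}\{\nu_h(x)-pq_hx\},\qquad s_b(\pi)=\sum_tg_{b,t}(\pi_{n_b,t})-F_b .$$

Each accepted bid must have $s_b(\pi)\ge0$. Block bids are the case $\underline x_h=1$ and $F_b=0$.

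In (1), the last term becomes $\sum_by_bg_{b,t}(\pi_{n_b})$. The function $G_t$ is still separable and convex, so Lemma 1 holds. Each $g_{b,t}$ is nondecreasing for a supply bid and nonincreasing for a demand bid. Let $\rho_b=\epsilon_b$ for supply bids and $\rho_b=-\epsilon_b$ for demand bids.

**Proposition 7.** *Let $\bar y$ be balanced. Let $S\subseteq B_1$ be such that every MCP vector of $\bar y$ gives some bid of $S$ a negative surplus. Let $I$ be the set of bids $b$ for which there are $\hat b\in S$, $t\in T_b\cap T_{\hat b}$ and an elementary $u\in\mathcal L_t$ with $\rho_{\hat b}u_{n_{\hat b}}>0$ and $\rho_bu_{n_b}>0$. Then $\sum_{b\in S\cup I}z_b\ge1$ is valid.*

*Proof.* Let $y$ be feasible with prices $\xi'\in P(y)$, and suppose that it accepts all of $S$. For each $t$, let $\bar\xi_t$ be the point of $P_t(\bar y)$ nearest to $\xi'_t$ in Euclidean distance.

Some $\hat b\in S$ has $s_{\hat b}(\bar\pi)<0\le s_{\hat b}(\pi')$. By monotonicity, $\rho_{\hat b}(\pi'-\bar\pi)_{n_{\hat b},t}>0$ for some $t\in T_{\hat b}$. Conformal decomposition gives an elementary $u\sqsubseteq\xi'_t-\bar\xi_t$ with $\rho_{\hat b}u_{n_{\hat b}}>0$.

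The point $\bar\xi_t+u$ is strictly nearer to $\xi'_t$ than $\bar\xi_t$ is. Hence $G_t(\bar\xi_t+u;\bar y)>G_t(\bar\xi_t;\bar y)$. On the other hand, Lemma 1 gives $G_t(\bar\xi_t+u;y)\le G_t(\bar\xi_t;y)$. Subtracting,

$$\sum_bz_b\,\epsilon_b\big[g_{b,t}(\bar\pi_{n_b,t}+u_{n_b})-g_{b,t}(\bar\pi_{n_b,t})\big]>0 .$$

A bid with a positive term is flipped, has $t\in T_b$, and by monotonicity has $\rho_bu_{n_b}>0$. It therefore belongs to $I$. ■

The set $S=B_1$ qualifies whenever $\bar y$ is infeasible. On an ATC network, the two sign conditions imply $\rho_b=\rho_{\hat b}$, by the proof of Corollary 2. With $S=\{\hat b\}$, this extends (5) to minimum profit bids.

## 7. Conclusions

In this paper, we removed the unique-price and single-zone assumptions from the price-based cuts and replaced their unit coefficients with coefficients that reflect market depth. For hourly and block bids on period-wise linear networks, the resulting cuts are available at every balanced infeasible selection. They dominate the price-based cuts on ATC networks, remain valid on flow-based networks where those cuts can fail, and can reduce the number of cuts exponentially.

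Our results are theoretical, and we have not measured running times on market data. Computational tests, the choice of the shares $\ell_t$, and extensions to load gradients, minimum income conditions with a separate variable cost term, and Italian PUN orders remain for future research.
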